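# Task Confusion Has a Quadratic Price in Class-Incremental Learning: Memory Bounds for Discriminative and Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In class-incremental learning (class-IL), a model must separate classes that it never sees together. Khademi Nori and Kim argued that this requires generative modeling, and hypothesized that schemes which only prevent forgetting cannot exceed accuracy $1/T$ on $T$ tasks. We prove a worst-case form of this ceiling for all learners, and determine the memory at which it ends. There are linearly separable classes in $\mathbb R^d$ on which every learner that retains $d^{2-\varepsilon}$ bits per class has accuracy at most $1/T+\varepsilon$. The bound is unconditional, and the learner may use unlimited data, unlimited computation and any form of predictor. On the same classes, a jointly trained linear head is perfect with $\tilde O(d)$ bits per class, and a Gaussian generative classifier is nearly perfect with $\tilde O(d^2)$. Beating a guess of the task therefore costs essentially one covariance matrix per class. For an arbitrary hypothesis class, we show that the cost is nearly linear in the dual VC dimension, up to factors polynomial in the model size. This dimension can be exponential in the model size.

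## 1 Introduction

A class-IL learner receives $T$ tasks in sequence, each with $C$ new classes. It is then tested on all $N=TC$ classes without a task-ID. It can fail by losing a distinction it once learned, which is catastrophic forgetting (CF). It can also fail to learn the distinctions between classes of different tasks, which is task confusion (TC) [1, 5].

Khademi Nori and Kim [1] located TC in the off-diagonal blocks of a pairwise loss matrix. They showed that minimizing only the diagonal blocks is suboptimal under an incompatibility assumption, and concluded that generative modeling is essential. Their Hypothesis 1 puts a ceiling of $1/T$ on the accuracy of schemes that address CF alone.

That analysis concerns particular training objectives. It leaves open whether a cleverer learner could keep a summary about as small as the final classifier and still resolve TC. The question is already sharp for a linear head on $d$ frozen features. The head has about $d$ parameters per class, while a Gaussian generative model has about $d^2$. Is the larger object needed? We prove that, up to a factor $d^{o(1)}$, nothing smaller works in general.

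Three earlier studies are closest to ours. The first is the memory lower bound of Chen, Papadimitriou and Peng [3], whose treatment of unrestricted predictors we adopt.

- Their bound is for a purpose-built hypothesis class. It exceeds the size of a hypothesis by a factor of order (number of tasks)/(target error), so it gives no growing gap for two tasks and constant error.
- Our bound is for linear heads. It is nearly quadratic already for two classes, and it excludes any constant advantage over guessing the task.

The second is the $\Omega(d^2)$ streaming bound of Dagan, Kur and Shamir [4].

- Their learner must output a nearly perfect hyperplane. Their bound holds with $O(d)$ data points, which an unrestricted learner could label by storing short hashes.
- We place no restriction on the predictor. This is necessary for the question above, since prototype methods, ensembles and generative classifiers need not output a hyperplane.

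The third is the work of Khademi Nori and Wang [2].

- They show, for Gaussian classes under further conditions, that a large Mahalanobis margin makes TC small for discriminant-analysis heads.
- We show that, for general classes, exploiting a large Mahalanobis margin can require almost all the memory of those heads.

We make three contributions:

- We prove the Quadratic Infeasibility Theorem: with $d^{2-\varepsilon}$ bits per class, worst-case accuracy is at most $1/T+\varepsilon$. The main tool is an information inequality showing that random erasures at every scale remove almost all the benefit of averaging.
- We match the bound with a Gaussian generative classifier and with replay. The memory of class-IL with linear heads is thus $Nd^{2\pm o(1)}$, and we derive the consequences for standard strategies.
- We extend the lower bound to every hypothesis class through its dual VC dimension. For decision stumps, two-class class-IL needs exponentially more memory than the jointly trained model.

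Lemmas 1 and 2 lead to Lemma 3, which underlies Theorems 1 and 3. Theorem 2 gives the upper bounds. Corollaries 1 and 2 follow from Theorems 1 and 2. Further related work is in Appendix F.

## 2 A memory framework for Class-IL

A class $a$ is a nonempty finite multiset of points, and $P_a$ is the uniform distribution on it. The accuracy of a classifier $f$ is
$$\operatorname{acc}(f)=\frac1N\sum_{a=1}^N P_a\big(f(x)=a\big).$$
For $B\ge2$, a task sequence is *$B$-bounded* if each class has at most $B$ points, all in $\{-B,\dots,B\}^d$. A *linear head* is a classifier $x\mapsto\arg\max_a(\langle\theta_a,x\rangle+\beta_a)$, with ties broken by index.

**Definition 1** ($s$-bit Learner)**:** *An $s$-bit learner has a state $M_t\in\{0,1\}^s$ after task $t$. This state is an arbitrary function of $t$, $M_{t-1}$, the complete labeled data of task $t$, and a random string $\omega$ independent of the data. The final classifier is an arbitrary function of $(M_T,\omega)$.*

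Only what survives the end of a task is counted. Computation, working memory within a task, randomness and pretrained weights are free. The learner sees each class in full, so our lower bounds also cover learners that draw any number of samples.

**Definition 2** (Confusion Index)**:** *Let class $a$ have mean $m_a$ and covariance $\Sigma_a$. The Mahalanobis margin of two classes and the confusion index of the sequence are*
$$\gamma_{ab}=\sup_{u}\frac{2\langle u,m_a-m_b\rangle^2}{u^\top(\Sigma_a+\Sigma_b)u}\in[0,\infty],\qquad \chi=\frac8N\sum_{a<b}\frac1{\gamma_{ab}},$$
*where $0/0=0$.*

This is a class-level version of the margin in [2]. A small $\chi$ means that the first two moments suffice to separate the classes.

### 2.1 Infeasibility below quadratic memory

In our hard sequences, a later class is a noisy copy of an earlier one, translated by a short random vector $w$. Separating the two requires information about $w$. The obvious attack stores the mean of the earlier class and subtracts it from the mean of the later one. With enough data, this recovers $w$ from $\tilde O(d)$ bits.

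To defeat this attack, we build each class from clusters, subclusters and so on, and erase a small random fraction of them at every level from the later class. Erasing one large cluster moves the mean much more than $w$ does. The mean of a single cluster is spoiled in the same way by its subclusters. The following lemmas show that no other summary, linear or not, does much better.

**Lemma 1** (Short Message Lemma)**:** *Suppose that, given a $\sigma$-field $\mathcal G$, the vector $Z$ is Gaussian with covariance at most $\sigma^2I$. If $M$ takes at most $2^s$ values, then*
$$\mathbb E\big\|\mathbb E[Z\mid\mathcal G,M]-\mathbb E[Z\mid\mathcal G]\big\|^2\le2\sigma^2s.$$

*Proof: See Appendix A.* $\square$

**Definition 3** (Gaussian Forest)**:** *Take $r$ complete $L$-ary trees of depth $D\ge1$, with roots at level $0$ and $n=L^D$ leaves each. Identify a tree with its root $g$, and let $g(\ell)$ be the root above leaf $\ell$. Write $v\preceq\ell$ if $v$ is on the path from $g(\ell)$ to $\ell$, endpoints included. Give every node an independent offset $z_v\sim\mathcal N(0,I_d)$. For a scale $\Lambda\ge1$, put*
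$$c_\ell=\Lambda z_{g(\ell)}+\sum_{v\preceq\ell,\ v\ne g(\ell)}z_v .$$
*An $\alpha$-erasure is a random set $R$ containing each non-root node independently with probability $\alpha\in(0,1)$. A leaf $\ell$ survives $R$ if no $v\preceq\ell$ lies in $R$.*

**Lemma 2** (Erasure Lemma)**:** *In a Gaussian forest, let $Y_\ell=c_\ell+W_\ell$ with independent $W_\ell\sim\mathcal N(0,I_d)$. Let $A$ be the set of leaves surviving an $\alpha$-erasure $R$. Let $M$ take at most $2^s$ values, and suppose that $(z,M)$, $W$ and $R$ are mutually independent. Put $S_v=\sum_{\ell:\,v\preceq\ell}W_\ell$. Then*
$$J:=\sum_{g}\mathbb E\big\|\mathbb E[S_g\mid M,R,Y_A]\big\|^2\le2\lambda s+\frac{2rd}{\Lambda^2},\qquad\lambda=4(D+1)^2\alpha^{-D-2}L .$$

*Proof: See Appendix A.* $\square$

Here $M$ is the memory of the earlier class and $Y_A$ is the later class. The quantity $J$ is the Fisher information they jointly carry about a translation of each tree. Without erasures it can be of order $L^Ds$, up to logarithms. With erasures, the factor $L^D$ drops to a constant times $L$. For large constant $D$, a class can thus have polynomially many points while averaging gains only a small power of $d$.

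**Lemma 3** (Hidden Translation Lemma)**:** *In the setting of Lemma 2, let $V^w=\big(M,R,(Y_\ell+w_{g(\ell)})_{\ell\in A}\big)$.*

*(a) If the $w_g\sim\mathcal N(0,\eta I_d)$ are independent of each other and of everything else, then $\sum_gI(w_g;V^w)\le\eta J/2$, with information measured in nats.*

*(b) If $r=1$ and $\Delta>0$, then $\frac1d\sum_{j=1}^d\mathrm{TV}(V^{\Delta e_j},V^0)\le\frac\Delta2\sqrt{J/d}$.*

*Proof: See Appendix B.* $\square$

We can now state the main result.

**Theorem 1** (Quadratic Infeasibility Theorem)**:** *For every $\varepsilon\in(0,1)$ there are constants $d_0$ and $c$ with the following property. Let $d\ge d_0$, $T\ge2$, $C\ge1$ and $N=TC\le d^{1/\varepsilon}$. There is a distribution over $d^c$-bounded task sequences in dimension $d$ on which every learner with*
$$s\le N d^{2-\varepsilon}$$
*bits has expected accuracy at most $1/T+\varepsilon$. Yet every sequence in its support satisfies:*

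*(i) some linear head with $O_\varepsilon(\log d)$-bit weights has accuracy $1$;*

*(ii) given the task-ID, the nearest-neighbor rule with one arbitrary stored point per class has accuracy $1$;*

*(iii) $\chi\le d^{-\varepsilon/5}$.*

*Proof: See Appendix C.* $\square$

By (i), a perfect classifier fits in $\tilde O(Nd)$ bits, so the failure is not one of model capacity. By (ii), all within-task distinctions can be learned and kept in $\tilde O(Nd)$ bits, so the failure is not CF. It is entirely TC. Property (ii) also shows that $1/T$ cannot be lowered, since a learner can always guess the last task.

### 2.2 Feasibility at quadratic memory

The *Gaussian generative classifier* fits a mean and a covariance to each class separately. For each pair of classes, it projects onto a direction attaining $\gamma_{ab}$ and thresholds at the midpoint of the projected means. It outputs a class that wins all its comparisons, if one exists. For two classes this is linear discriminant analysis, as used in SLDA [6].

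**Theorem 2** (Quadratic Feasibility Theorem)**:** *On $B$-bounded sequences:*

*(a) the Gaussian generative classifier uses $O(Nd^2\log B)$ bits and has accuracy at least $1-\chi$;*

*(b) replay with $O(\varepsilon^{-2}d\log(NB))$ random exemplars per class uses $O(\varepsilon^{-2}Nd^2\log^2(NB))$ bits, and its expected accuracy is at least that of the best linear head minus $\varepsilon$.*

*Proof: See Appendix D.* $\square$

Both parts use standard arguments. Their role is to show that Theorem 1 is tight.

**Corollary 1** (Memory Threshold Corollary)**:** *Let $N$ be at most polynomial in $d$, and consider linearly separable, polynomially bounded sequences. As $d\to\infty$, the best worst-case accuracy with $d^\kappa$ bits per class is at most $1/T+o(1)$ for fixed $\kappa<2$, and is $1-o(1)$ for fixed $\kappa>2$.*

For the first assertion, the degree of the polynomial bound may depend on the desired slack above $1/T$, as in Theorem 1. On the sequences of that theorem, the Gaussian generative classifier already reaches accuracy $1-o(1)$. It is therefore memory-optimal among all learners, up to an arbitrarily small power of $d$.

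### 2.3 Arbitrary hypothesis classes

The *dual VC dimension* $d^*$ of $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is the largest number of hypotheses $h_1,\dots,h_{d^*}\in\mathcal H$ for which $(h_1(x),\dots,h_{d^*}(x))$ takes all $2^{d^*}$ values. We say that $h$ *separates* two classes if it equals $1$ on one of them and $0$ on the other.

**Theorem 3** (Dual Dimension Theorem)**:** *Let $T=2$, $C=1$ and $\varepsilon\in(0,1)$. Let $\mathcal H$ be any class whose dual VC dimension $d^*$ is finite and sufficiently large in terms of $\varepsilon$.*

*(a) For every learner with $s\le(d^*)^{1-\varepsilon}$ bits, there are two classes separated by a member of $\mathcal H$ on which its expected accuracy is at most $1/2+\varepsilon$.*

*(b) If $\mathcal H$ is finite, then $O(\varepsilon^{-2}d^*\log^2|\mathcal H|)$ bits suffice for expected accuracy $1-\varepsilon$ on all such pairs.*

*Proof: See Appendix E.* $\square$

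For decision stumps $x\mapsto x_j$ on $\{0,1\}^d$, we have $d^*=d$. The jointly trained model takes $\log_2d+O(1)$ bits, while class-IL takes $d^{1\pm o(1)}$ bits.

## 3 Memory analysis of Class-IL strategies

Theorem 1 depends only on the size of the retained state, so it applies to every strategy in the same way.

**Corollary 2** (Ceiling Corollary)**:** *Fix $\varepsilon_0>0$, and let $N$ be at most polynomial in $d$. A scheme that retains $O(Nd^{2-\varepsilon_0})$ numbers of $\operatorname{polylog}(d)$ bits each has worst-case accuracy at most $1/T+o(1)$ on linearly separable sequences.*

*Proof:* Apply Theorem 1 with arbitrarily small $\varepsilon<\varepsilon_0$. $\square$

| Strategy on frozen features | Numbers retained | The $1/T$ ceiling applies |
|---|---|---|
| Diagonal regularization, distillation or bias-correction of a linear head | $O(Nd)$ | always |
| Class means, diagonal covariances | $O(Nd)$ | always |
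| $k$ exemplars or a rank-$k$ covariance per class | $O(Nkd)$ | if $k\le d^{1-\varepsilon_0}$ |
| Generative replay with $p$ parameters and a linear head | $O(p+Nd)$ | if $p\le Nd^{2-\varepsilon_0}$ |
| One shared covariance | $O(d^2+Nd)$ | if $N\ge d^{\varepsilon_0}$ |
| A full covariance per class | $O(Nd^2)$ | not when $\chi$ is small |

### 3.1 Regularization, distillation and bias-correction

These schemes keep a head and a bounded number of auxiliary values per weight, as in SI [9] or the online form of EWC [8]. For them, Corollary 2 establishes Hypothesis 1 of [1] as a worst-case statement. No change to the regularizer or the calibration can avoid it.

### 3.2 Replay

About $d$ exemplars per class suffice, and $d^{1-\varepsilon_0}$ do not, however they are selected or synthesized. Compressing them into a generator cannot save a polynomial factor.

### 3.3 Generative classifiers

Being generative is not enough. A classifier built from diagonal Gaussians has no CF and no inter-task training loss, yet it is subject to the ceiling. With many classes, the same holds for the shared covariance of SLDA. Class-specific covariances, as advocated in [7], have the size that Theorem 1 requires.

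## 4 Broader picture and conclusion

The argument of [1] was that overcoming TC requires a model of the data, beyond a decision rule. We have proved a quantitative form of this claim for all one-pass learners. For linear heads, the learner must retain nearly as many bits as a full Gaussian model of each class, and with polynomially fewer it cannot beat guessing the task.

The result has limits. It constrains the size of the state and not its form, since exemplars also attain the bound. It is worst-case and asymptotic, with constants that grow quickly as $\varepsilon$ decreases, so it does not predict accuracy on a given benchmark. We leave open whether the factor $d^{o(1)}$ can be made polylogarithmic.

## Appendix A

### Short Message Lemma (Lemma 1)

This is a standard estimate; compare [10]. Condition on $\mathcal G$ and center $Z$. Suppose that a value of $M$ has probability $p>0$, and that $Z$ has mean $\mu$ given this value. By Jensen's inequality,
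$$p\,e^{\langle\theta,\mu\rangle}\le\mathbb E e^{\langle\theta,Z\rangle}\le e^{\sigma^2\|\theta\|^2/2}$$
for every $\theta$. Taking $\theta=\mu/\sigma^2$ gives $\|\mu\|^2\le2\sigma^2\ln(1/p)$. The average of $\ln(1/p)$ over the values of $M$ is at most $s\ln2\le s$. $\square$

### Erasure Lemma (Lemma 2)

We restore the erased subtrees one level at a time. An erased subtree contributes nothing to the conditional mean, so we may give it any weight. We choose that weight to make the weights of siblings independent with mean zero, which removes their cross terms.

**Setup.** For $0\le i\le D$, let $A_i$ be the set of leaves whose path contains no node of $R$ at a level greater than $i$. Then $A=A_0\subseteq\dots\subseteq A_D$, and $A_D$ contains every leaf. Define
$$\mathcal G_i=\sigma(R,Y_{A_i}),\qquad\mathcal F_i=\sigma(\mathcal G_i,M),\qquad\delta_iX=\mathbb E[X\mid\mathcal F_i]-\mathbb E[X\mid\mathcal G_i].$$
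Both sequences of $\sigma$-fields increase with $i$.

Put $z'_v=z_v/\Lambda$ for a root and $z'_v=z_v$ otherwise, and let $U_v=S_v-z'_v$. If $v\preceq\ell$, then $S_v$ and $z'_v$ both have covariance $I_d$ with $Y_\ell$. Otherwise both have covariance $0$ with $Y_\ell$. By joint Gaussianity, the family $(U_v)$ is independent of $(Y,R)$. In particular, $\mathbb E[U_v\mid\mathcal G_i]=0$ for all $v$ and $i$.

For $v$ at level $i$, set
$$G_v=\mathbb E[U_v\mid\mathcal F_i]=\delta_iU_v,\qquad\Phi_i=\sum_{v\text{ at level }i}\mathbb E\|G_v\|^2 .$$
At the leaves, the vector $(U_\ell)=(W_\ell-z_\ell)$ has covariance $2I$ and is independent of $\mathcal G_D$. Lemma 1 gives $\Phi_D\le4s$.

**Recursion.** Let $v$ be at level $i<D$. For each child $u$ of $v$, put
$$\xi_u=1-\alpha^{-1}\mathbf 1\{u\in R\}.$$
These weights are independent and $\mathcal G_i$-measurable. They satisfy $\mathbb E\xi_u=0$, $\mathbb E\xi_u^2\le1/\alpha$ and $|\xi_u|\le1/\alpha$.

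If $u\notin R$, then $\xi_u=1$. If $u\in R$, then no leaf under $u$ is in $A_i$. Given $R$, the noises $W_\ell$ of those leaves are then independent of $(M,Y_{A_i})$, so $\delta_iS_u=0$. Therefore
$$\delta_iS_v=\sum_u\xi_u\,\delta_iS_u .$$
Substitute $S_u=U_u+z_u$. The tower property gives $\delta_iU_u=\mathbb E[G_u\mid\mathcal F_i]$, and hence
$$G_v=\mathbb E\Big[\sum_u\xi_uG_u\,\Big|\,\mathcal F_i\Big]+\Big(\sum_u\xi_u\,\delta_iz_u-\delta_iz'_v\Big).\tag{1}$$

Consider the first term. The set $A_{i+1}$ depends only on erasures at levels greater than $i+1$. The erasures at levels at most $i+1$ are independent of those erasures and of $(z,W,M)$. They can therefore be dropped from the conditioning that defines $G_u$. It follows that the family $(G_u)$ at level $i+1$ is independent of the family $(\xi_u)$ at that level. The cross terms vanish, so
$$\mathbb E\Big\|\sum_u\xi_uG_u\Big\|^2\le\alpha^{-1}\sum_u\mathbb E\|G_u\|^2 .$$
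By Jensen's inequality, the first terms of (1) have total mean square at most $\Phi_{i+1}/\alpha$ over level $i$.

By Cauchy–Schwarz, the second term of (1) has squared norm at most
$$\frac{2L}{\alpha^2}\Big(\|\delta_iz_v\|^2+\sum_u\|\delta_iz_u\|^2\Big).$$
Given $\mathcal G_i$, the vector of all offsets is Gaussian with covariance at most $I$. Each offset occurs at most once when we sum over $v$ at level $i$. Lemma 1 therefore bounds the total mean square of the second terms by $4Ls/\alpha^2$.

Minkowski's inequality now gives
$$\sqrt{\Phi_i}\le\alpha^{-1/2}\sqrt{\Phi_{i+1}}+2\alpha^{-1}\sqrt{Ls}.$$
Iterating from $\Phi_D\le4s$ yields $\sqrt{\Phi_0}\le2(D+1)\alpha^{-D/2-1}\sqrt{Ls}$, that is, $\Phi_0\le\lambda s$.

Finally, $\mathbb E[S_g\mid\mathcal F_0]=G_g+\Lambda^{-1}\mathbb E[z_g\mid\mathcal F_0]$. Thus $J\le2\Phi_0+2rd/\Lambda^2$. $\square$

## Appendix B

### Hidden Translation Lemma (Lemma 3)

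We use two standard identities. Let $X$ have a finite second moment, let $W$ and $\zeta$ be standard Gaussian vectors, and suppose the three are independent. For a matrix $\Pi$, let $Y^\tau=X+W+\sqrt\tau\,\Pi\zeta$ have density $p_\tau$. Tweedie's formula and de Bruijn's identity (see [11]) state that
$$\nabla\ln p_\tau(Y^\tau)=-\mathbb E[W\mid Y^\tau],\qquad\frac{d}{d\tau}h(Y^\tau)=\frac12\mathbb E\big\|\Pi^\top\nabla\ln p_\tau(Y^\tau)\big\|^2,$$
where $h$ is differential entropy. Integrating the derivative of $p_0$ along a fixed vector $t$ also gives
$$\mathrm{TV}(Y^0+t,\,Y^0)\le\tfrac12\int|\langle t,\nabla p_0\rangle|=\tfrac12\,\mathbb E\big|\langle t,\mathbb E[W\mid Y^0]\rangle\big|.\tag{2}$$

Condition on $(M,R)$. Then $Y_A=c_A+W_A$, where $W_A$ is standard Gaussian and independent of $c_A$. Take $X=c_A$ and $\Pi w=(w_{g(\ell)})_{\ell\in A}$. Block $g$ of $\Pi^\top W_A$ differs from $S_g$ only by unobserved noises, whose conditional mean is zero.

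**(a)** The two identities give
$$\frac d{d\tau}h(Y^\tau)=\frac12\sum_g\mathbb E\big\|\mathbb E[S_g\mid Y^\tau]\big\|^2\le\frac12\sum_g\mathbb E\big\|\mathbb E[S_g\mid Y_A]\big\|^2 .$$
The inequality is Jensen's, since $Y^\tau$ is a function of $Y_A$ and the independent vector $\zeta$. The mutual information between $w$ and $Y_A+\Pi w$ equals $h(Y^\eta)-h(Y^0)$. Integrating over $\tau$ and averaging over $(M,R)$ gives $I(w;V^w)\le\eta J/2$. Since the $w_g$ are independent, $\sum_gI(w_g;V^w)\le I(w;V^w)$.

**(b)** Apply (2) with $t=\Delta\Pi e_j$. Average over $(M,R)$ and $j$, and use Cauchy–Schwarz. $\square$

## Appendix C

### Quadratic Infeasibility Theorem (Theorem 1)

Asymptotic notation refers to $d\to\infty$, with constants depending only on $\varepsilon$. Set
$$K=\lceil4/\varepsilon\rceil,\qquad D=\lceil8/\varepsilon\rceil,\qquad\alpha=\frac{\varepsilon}{8K^2D},\qquad L=\lceil d^{\varepsilon/4}\rceil,$$
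$$\eta=d^{\varepsilon/4-1},\qquad q=\lceil T/K\rceil,\qquad r=qC,\qquad\Lambda=Nd .$$
Then $n=L^D\ge d^2$, $\lambda=O(d^{\varepsilon/4})$ and $r\le N\le rK$. In particular, $s\le rKd^{2-\varepsilon}$.

**Construction.** Draw a Gaussian forest with these parameters. For each *epoch* $k=1,\dots,K$, independently draw:

- an $\alpha$-erasure $R^k$;
- a translation $w_g^k\sim\mathcal N(0,\eta I_d)$ for each tree;
- a noise vector $E^k_\ell\sim\mathcal N(0,(K+1)I_d)$ for each leaf.

Put
$$\mu_g^k=w_g^1+\dots+w_g^k,\qquad x_\ell^k=c_\ell+\mu^k_{g(\ell)}+E_\ell^k .$$
Class $(g,k)$ consists of the points $x_\ell^k$ for the leaves of tree $g$ that survive all of $R^1,\dots,R^k$.

Split the $r$ classes of each epoch into $q$ tasks of $C$ classes, and order the tasks by epoch. The learner receives the first $T$ of these $qK$ tasks. For the analysis, we let it ignore the remaining ones and keep its state unchanged.

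Each point is rounded to $d^{-1}\mathbb Z^d$ and multiplied by $d$ before it is presented. We extend the learner arbitrarily to empty or unbounded classes.

**Step 1: Properties (i)–(iii) hold with probability $1-o(1)$.**

A leaf survives all $K$ erasures with probability at least $1-KD\alpha\ge1/2$. Leaves under different children of a root survive independently. So a given class is empty with probability at most $2^{-L}$.

For $a=(g,k)$, define the prototype $\nu_a=\Lambda z_g+\mu_g^k$. Each residual $x_\ell^k-\nu_a$ has law $\mathcal N(0,(D+K+1)I_d)$ and is independent of all the prototypes. Let $u_{ab}$ be the unit vector along $\nu_a-\nu_b$.

There are polynomially many classes and points. By Gaussian and chi-square tail bounds, the following hold simultaneously with probability $1-o(1)$:

- Every class is nonempty, and every prototype has norm $O(\Lambda\sqrt d)$.
- Every residual has norm $O(\sqrt d)$, and its inner product with every $u_{ab}$ is at most $\rho=O(\sqrt{\ln d})$ in absolute value.
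- For distinct classes of one tree, $\|\nu_a-\nu_b\|^2\ge d^{\varepsilon/4}/2$. For classes of different trees, $\|\nu_a-\nu_b\|^2\ge\Lambda^2d$.

Call this event $\mathcal E$. Rounding moves a point by less than $1$, so we may assume that the residual bounds hold for the rounded points. On $\mathcal E$, the presented sequence is $d^c$-bounded for a suitable $c$.

For $x$ in class $a$, $b\neq a$ and large $d$,
$$\|x-\nu_b\|^2-\|x-\nu_a\|^2\ge\|\nu_a-\nu_b\|^2-2\rho\|\nu_a-\nu_b\|\ge1 .$$
The nearest-prototype rule, which is a linear head, is therefore perfect. It stays perfect when the prototypes are rounded to a sufficiently fine inverse-polynomial precision. This proves (i).

The classes of one task come from different trees. Their diameters are $O(\sqrt d)$, and their prototypes are at least $\Lambda\sqrt d$ apart. This proves (ii).

Along $u_{ab}$, classes $a$ and $b$ each have variance at most $\rho^2$, and their means differ by at least $\|\nu_a-\nu_b\|/2$. Hence $\gamma_{ab}\ge\|\nu_a-\nu_b\|^2/(4\rho^2)$, and
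$$\chi=O\Big(\frac{K\ln d}{d^{\varepsilon/4}}+\frac{N\ln d}{\Lambda^2d}\Big)\le d^{-\varepsilon/5}.$$
This proves (iii).

In Steps 2 and 3 we do not condition on $\mathcal E$. We fix the learner's random string and treat the rounding as part of the learner. Its output $f$ then lies in a fixed set of at most $2^s$ classifiers on $\mathbb R^d$.

**Step 2: The learner cannot memorize individual points.**

Let $\bar a$ be the average accuracy of $f$ over all $rK$ classes, with an empty class counted as $0$. Then $\operatorname{acc}(f)\le(rK/N)\,\bar a$.

Let $p_{g,k}$ be the law, over all the randomness, of the label
$$f(c_\ell+\mu_g^k+E_\ell^\circ).$$
Here $\ell$ is a uniform leaf of tree $g$, and the $E^\circ_\ell\sim\mathcal N(0,(K+1)I_d)$ are fresh.

Accuracy on the surviving leaves of a tree is at most accuracy on all its leaves plus the fraction erased. Hence
$$\mathbb E\bar a\le KD\alpha+\mathbb E\,\frac1{rKn}\sum_{k,\ell}\mathbf 1\{f(x_\ell^k)=(g(\ell),k)\}.$$

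Given the offsets and translations, the $rKn$ points $x_\ell^k$ are independent. For each fixed classifier, Hoeffding's lemma shows that the last average, minus its conditional mean, is sub-Gaussian with variance proxy $1/(4rKn)$. The expected maximum of this deviation over $2^s$ classifiers is at most $\sqrt{s/(rKn)}\le d^{-\varepsilon/2}$. The conditional mean is the accuracy under fresh noise. Therefore
$$\mathbb E\bar a\le KD\alpha+o(1)+\frac1{rK}\sum_{g,k}p_{g,k}\big((g,k)\big).\tag{3}$$

**Step 3: Consecutive epochs are confused.**

We claim that, for every $k<K$,
$$\frac1r\sum_g\mathrm{TV}(p_{g,k},p_{g,k+1})\le D\alpha+o(1).\tag{4}$$
By convexity, it suffices to prove this conditionally on the translations and erasures of epochs $1,\dots,k$. Let $M$ be the learner's state after epoch $k$. It is then a function of $z$ and $E^1,\dots,E^k$.

For each leaf, represent the later noises and the test noise as
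$$E_\ell^{k'}=W_\ell+\tilde E_\ell^{k'}\quad(k'>k),\qquad E_\ell^\circ=W_\ell+\tilde E_\ell^\circ+\Gamma_\ell .$$
Here $W$, $\tilde E$ and $\Gamma$ are independent Gaussian families, and $W_\ell$ and $\Gamma_\ell$ are standard. In each coordinate, $\tilde E_\ell$ has covariance
$$(K+1)I-\mathbf 1\mathbf 1^\top-e_\circ e_\circ^\top,$$
where $e_\circ$ is the basis vector of the test entry. This matrix has at most $K$ rows, so it is positive semidefinite and the representation exists.

Apply Lemmas 2 and 3 with $R=R^{k+1}$ and $w=w^{k+1}$, and write $V=V^w$. Their independence hypotheses hold by construction.

Every point presented in an epoch $k'>k$ comes from a leaf $\ell\in A$. With $g=g(\ell)$, it equals
$$(Y_\ell+w_g)+(\mu_g^{k'}-w_g)+\tilde E_\ell^{k'} .$$
The first summand is part of $V$, and the second involves only the translations of epochs other than $k+1$. Let $\Omega$ collect $\tilde E$, the translations and erasures of epochs after $k+1$, and the choice of test leaf. Then $f$ is a function of $(V,\Omega)$, and $\Omega$ is independent of $V$, $w$ and all the $\Gamma_\ell$ jointly.

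Fix a tree $g$ with test leaf $\ell$. Abbreviate $\Gamma=\Gamma_\ell$, which is standard Gaussian and independent of $(V,w,\Omega)$. The test points for classes $(g,k+1)$ and $(g,k)$ are respectively
$$y+\Gamma\quad\text{and}\quad y+\Gamma-w_g,\qquad\text{where }y=(Y_\ell+w_g)+\mu_g^k+\tilde E_\ell^\circ .$$
When $\ell\in A$, the vector $y$ is a function of $(V,\Omega)$. We may thus define $\Psi(V,\Omega,t)$ to be $f(y+t)$ if $\ell\in A$, and a dummy symbol otherwise. Since $\Pr(\ell\notin A)\le D\alpha$,
$$\mathrm{TV}(p_{g,k},p_{g,k+1})\le D\alpha+\mathrm{TV}\big(\Psi(V,\Omega,\Gamma-w_g),\ \Psi(V,\Omega,\Gamma)\big).\tag{5}$$
By data processing, the last term is at most $\mathrm{TV}\big((V,\Gamma-w_g),(V,\Gamma)\big)$.

We use the Gaussian strong data processing inequality [12]. It states that if $(X,X')$ consists of i.i.d. jointly Gaussian coordinate pairs with correlation $\varrho$, and $V-X-X'$ is a Markov chain, then $I(V;X')\le\varrho^2I(V;X)$. For $X=w_g$ and $X'=\Gamma-w_g$, we have $\varrho^2=\eta/(1+\eta)\le\eta$. Thus
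$$\mathrm{KL}\big((V,\Gamma-w_g)\,\big\|\,(V,\Gamma)\big)=I(V;\Gamma-w_g)+\frac d2\big(\eta-\ln(1+\eta)\big)\le\eta\,I(V;w_g)+\frac{d\eta^2}4 .$$
By Lemmas 2 and 3(a), the average of the right side over $g$ is at most
$$\frac{\eta^2J}{2r}+\frac{d\eta^2}4\le\eta^2\Big(\frac{\lambda s}r+2d\Big)=O\big(d^{-\varepsilon/4}\big).$$
Pinsker's inequality and concavity of the square root now give (4).

**Step 4: Conclusion.**

The labels $(g,1),\dots,(g,K)$ are distinct, so $\sum_kp_{g,1}((g,k))\le1$. By the triangle inequality,
$$\frac1K\sum_kp_{g,k}\big((g,k)\big)\le\frac1K+\sum_{k<K}\mathrm{TV}(p_{g,k},p_{g,k+1}).$$
Together with (3) and (4), this gives $\mathbb E\bar a\le1/K+2KD\alpha+o(1)$.

Now $rK/N=qK/T\le K$ and $q/T\le1/T+1/K$. Hence
$$\mathbb E\operatorname{acc}(f)\le\frac qT+2K^2D\alpha+o(1)\le\frac1T+\frac\varepsilon2+o(1).$$
The bound is uniform over learners and their random strings. Since $\Pr(\mathcal E)=1-o(1)$, conditioning the construction on $\mathcal E$ changes the expected accuracy by $o(1)$. The conditioned distribution proves the theorem. $\square$

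## Appendix D

### Quadratic Feasibility Theorem (Theorem 2)

**(a)** For each class, store its size, $\sum x$ and $\sum xx^\top$. These integers take $O(d^2\log B)$ bits and determine $m_a$ and $\Sigma_a$ exactly.

We may assume that $\chi<\infty$, so the means are distinct. If $m_a-m_b$ is in the range of $\Sigma_a+\Sigma_b$, then $u=(\Sigma_a+\Sigma_b)^+(m_a-m_b)$ attains $\gamma_{ab}$. Otherwise the component of $m_a-m_b$ in the kernel attains $\gamma_{ab}=\infty$. By Chebyshev's inequality,
$$P_a(a\text{ loses to }b)+P_b(b\text{ loses to }a)\le\frac{4\,u^\top(\Sigma_a+\Sigma_b)u}{\langle u,m_a-m_b\rangle^2}=\frac8{\gamma_{ab}} .$$
A point is classified correctly if its class loses no comparison. Summing over pairs bounds the error by $\chi$.

**(b)** Store $m$ independent draws from each class. At the end, output a linear head with the highest accuracy on the stored points.

The labels that a head assigns to the at most $NB$ data points are determined by the signs of at most $N^3B$ linear forms in its $N(d+1)$ parameters. By the standard count of faces of a hyperplane arrangement, there are at most $(2N^3B+1)^{N(d+1)}$ such labelings.

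Apply the maximal inequality of Step 2 in Appendix C to the $Nm$ independent draws. The expected largest gap between stored and true accuracy is $O\big(\sqrt{d\log(NB)/m}\big)$. A suitable $m=O(\varepsilon^{-2}d\log(NB))$ makes it at most $\varepsilon/2$. Each stored point takes $O(d\log B)$ bits. $\square$

## Appendix E

### Dual Dimension Theorem (Theorem 3)

**(a)** Write $d=d^*$, and let $h_1,\dots,h_d$ witness the dual VC dimension. Use the construction of Appendix C with the same $D$ and $L$, but with
$$r=1,\qquad K=2,\qquad\alpha=\frac\varepsilon{8D},\qquad\Lambda=d,\qquad w^1=0,\qquad w^2=\Delta e_j .$$
Here $\Delta=\ln d$, and $j$ is uniform in $\{1,\dots,d\}$. In place of rounding, map $x\in\mathbb R^d$ to a fixed point of $\mathcal X$ at which
$$h_i=\lfloor x_i/\Delta\rfloor\bmod2\quad\text{for all }i.$$
The learner and its classifier are composed with this map.

*Separation.* With probability $1-o(1)$, both classes are nonempty and the $j$th coordinate of every residual is at most $\rho=O(\sqrt{\ln d})$ in absolute value.

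The $j$th coordinate of $\Lambda z_g$ has a unimodal density bounded by $1/\Lambda$. It is therefore within $\rho$ of $\Delta\mathbb Z$ with probability $O(\rho/\Delta+\rho/\Lambda)=o(1)$. Outside these exceptional events, $\lfloor x_j/\Delta\rfloor$ is constant on the first class and exactly one larger on the second. So $h_j$ separates the classes.

*Accuracy.* Step 2 of Appendix C applies unchanged. Omitting the tree index, it gives
$$\mathbb E\operatorname{acc}(f)\le\tfrac12+2D\alpha+\mathrm{TV}(p_1,p_2)+o(1).$$
The derivation of (5) did not use the law of $w$, so (5) holds with $V=V^{\Delta e_j}$.

Replace $V^{\Delta e_j}$ by $V^0$ in both arguments of the last term of (5). By Lemmas 2 and 3(b), the total cost is at most
$$\Delta\sqrt{J/d}=O\big(d^{-3\varepsilon/8}\ln d\big)=o(1).$$
Let $M'$ and $f_0$ be the final state and classifier computed from $(V^0,\Omega)$, and let $x^\circ=c_\ell+E^\circ_\ell$. All of these are independent of $j$. Removing the dummy symbol costs at most another $D\alpha$. Since $f_0$ is determined by $M'$,
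$$\mathrm{TV}(p_1,p_2)\le2D\alpha+o(1)+\frac1d\sum_j\mathrm{TV}\big((M',x^\circ-\Delta e_j),(M',x^\circ)\big).$$

The summand $\Gamma$ of $x^\circ$ is standard Gaussian and independent of $(M',x^\circ-\Gamma)$. Apply (2) conditionally on $M'$, followed by Cauchy–Schwarz. The last average is at most
$$\frac\Delta2\sqrt{\frac1d\,\mathbb E\big\|\mathbb E[\Gamma\mid M',x^\circ]\big\|^2}.$$

The pair $(\Gamma,x^\circ)$ has the same jointly Gaussian law for every choice of leaf, and $\mathbb E\|\mathbb E[\Gamma\mid x^\circ]\|^2\le d/\Lambda^2$. Lemma 1 with $\mathcal G=\sigma(x^\circ)$, together with orthogonality, gives
$$\mathbb E\big\|\mathbb E[\Gamma\mid M',x^\circ]\big\|^2\le2s+d/\Lambda^2 .$$
Since $s\le d^{1-\varepsilon}$, the average is $o(1)$.

Altogether, $\mathbb E\operatorname{acc}(f)\le1/2+4D\alpha+o(1)=1/2+\varepsilon/2+o(1)$. Conditioning on separation proves (a).

**(b)** Identify points on which all hypotheses agree. By the Sauer–Shelah lemma applied to the dual class, at most $(|\mathcal H|+1)^{d^*}$ points remain. Each therefore takes $O(d^*\log|\mathcal H|)$ bits.

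Store $O(\varepsilon^{-2}\log|\mathcal H|)$ independent draws per class. Output the hypothesis, or complement of a hypothesis, that is most accurate on them. The maximal inequality over these $2|\mathcal H|$ classifiers proves the claim. $\square$

## Appendix F: Related work

### Theory of continual learning

Knoblauch et al. [21] study the memory and complexity of exactly optimal continual learning. Kim et al. [22] relate class-IL to within-task prediction and out-of-distribution detection. Neither work bounds the number of bits needed for approximate learning with an arbitrary predictor.

### Communication complexity of classification

Kane et al. [19] and Braverman et al. [20] study halfspaces with two-way communication. The former charge one unit per transmitted example or bit, and the latter study exact fitting over a fixed finite domain.

The dual VC dimension is known to govern one-way communication when the receiver must evaluate a specified hypothesis [17, 18]. Theorem 3 does not follow from this, because a class-IL learner may separate the classes by any means and need not evaluate any member of $\mathcal H$.

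### Information-theoretic techniques

Gaussian data processing and Fisher information are established tools for communication and memorization bounds [10, 13, 14, 15]. Translated pairs of points appear in [4], and hiding one shifted coordinate among noisy ones is the idea behind the $\ell_\infty$ lower bound of [16].

The bounds of [13, 15] weaken as the number of samples grows, because averaging removes noise. A lower bound for arbitrary predictors, however, needs more points than the learner can memorize. The Erasure Lemma reconciles these two requirements and is, to our knowledge, new.
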